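# Sharp Error Exponents for Penalized Stress Minimization with Box Constraints in Dense Planar Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The majorization-projection method of Zhou, Xiu and Qi localizes a sensor network by minimizing Kruskal's stress plus $\rho$ times a penalty for being non-Euclidean. Its box constraints record which sensors are within radio range. We ask how the accuracy of the solution depends on $\rho$. We consider $n$ uniformly random sensors in the unit square, with a fixed range $R<1/4$ and no anchors. The noise is multiplicative and i.i.d., with mean one and a density of bounded variation compactly supported in $(0,\infty)$. For $\rho=n^a$, $a>0$, we prove that a global minimizer estimates the squared distances with root-mean-square error $n^{-\gamma+o(1)}$, where $\gamma=\min\{a,(1+2a)/4,1\}$. For $a>1/2$ the same exponent governs the average and the largest position error. Thus the error is polynomially smaller than $n^{-1/2}$ exactly when $a>1/2$, and it has the best exponent possible for any estimator exactly when $a\ge3/2$. The proof rests on a rigidity inequality for pairs of sensors at the edge of radio range, whose null space has dimension ten.**

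***Index Terms*—Raw stress, Euclidean distance matrix, penalty parameter, box constraints, rigidity, sensor network localization.**

## I. Introduction

A range-limited sensor network provides two kinds of information. Nearby sensors report noisy distances, and every pair reveals whether it is within radio range. Zhou, Xiu and Qi [1] use the first kind in Kruskal's raw stress and the second in box constraints. We study their model under two assumptions.

**Assumption 1:** The positions $z_1,\dots,z_n$ are independent and uniform in $Q=[-\frac12,\frac12]^2$. The range $R\in(0,\frac14)$ is fixed, and the edge set is $\mathcal N=\{(i,j): i\ne j,\ |z_i-z_j|\le R\}$.

**Assumption 2:** On each edge we observe $\delta_{ij}=\xi_{ij}|z_i-z_j|$. The factors $\xi_{ij}=\xi_{ji}$, $i<j$, are i.i.d. and independent of the positions. They have mean one and a density of bounded variation with compact support in $(0,\infty)$.

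This is the square network of [1, Example 4.1], without anchors and with bounded noise in place of folded Gaussian noise.

Let $I_{ij}$ be $[0,R^2]$ on edges, $\{0\}$ on the diagonal, and $[R^2,U]$ otherwise, for any finite $U\ge4$. Let $\mathcal B$ be the set of symmetric matrices with $D_{ij}\in I_{ij}$. With $J$ the centering matrix, let $\mathcal C$ be the set of symmetric $M$ for which $-JMJ$ is positive semidefinite of rank at most two. This is $-\mathcal K^n_+(2)$ in [1]. The penalized problem is

$$\min_{D\in\mathcal B}\ \sum_{(i,j)\in\mathcal N}\big(\sqrt{D_{ij}}-\delta_{ij}\big)^2+\frac\rho2\,\mathrm{dist}^2(D,\mathcal C).\tag{1}$$

Positions $x_i$ are obtained from a solution $\widehat D$ by classical multidimensional scaling. We align them with the $z_i$ by the best rigid motion in the least-squares sense, allowing reflections. With $D^*_{ij}=|z_i-z_j|^2$, the errors are

$$\mathrm{err}=\frac1n\|\widehat D-D^*\|,\qquad \mathrm{RMSD}=\Big(\frac1n\sum_i|x_i-z_i|^2\Big)^{1/2}.$$

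The experiments in [1] found the RMSD insensitive to $\rho$ for $\rho$ of order $\sqrt n$, and $\rho=\sqrt n$ was adopted. However, only $\widehat D$ has to obey the box. The positions obey it only as far as the penalty forces them to. This raises the question of the present paper: *how much of the information in the box does a given penalty parameter extract?*

### A. Literature Review

**(a) Penalty models.** Problem (1) builds on the projection formula of Qi and Yuan [2], and the same penalty has since been used with ordinal constraints [3]. It is shown in [1, Theorem 3.2] that for large $\rho$ a minimizer is nearly in $\mathcal C$ and has at most the optimal constrained stress. That result does not bound the distance to $D^*$. Recent work on local minima of the squared stress [4] concerns complete data without a box.

**(b) Accuracy from ranges.** Cramér–Rao analysis [5] treats the measured pairs as fixed. With order $n$ ranges per sensor, it gives errors of order $n^{-1/2}$. Perturbation bounds are known for semidefinite relaxation [6] and for stress minimization [7]. None of these uses the absence of an edge.

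**(c) Accuracy from connectivity.** Dani et al. [8] reconstruct a random geometric graph from adjacency alone. In our scaling, their best bound is $O(\sqrt{\log n/n})$, for slowly shrinking ranges. On the sphere, [9] uses pairs near the connection threshold to control configurations that satisfy all edge and non-edge constraints exactly. Such pairs are central here too. In (1), however, the constraints act through a finite penalty and compete with the noise. Moreover, $\mathcal C$ gives each sensor a third degree of freedom.

### B. Our Approach and Main Contributions

A heuristic suggests the answer. A sensor displaced by $t$ violates about $nt$ constraints, each by about $t$. The restoring force $\rho nt^2$ balances a noise force $\sqrt n$ at $t=n^{-1/4}\rho^{-1/2}$. Our results make this precise.

(i) Under Assumptions 1 and 2, with $\rho=n^a$, a global minimizer has $\mathrm{err}=n^{-\gamma+o(1)}$ in probability, where

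$$\gamma=\begin{cases}a,&0<a\le1/2,\\ (1+2a)/4,&1/2\le a\le3/2,\\ 1,&a\ge3/2.\end{cases}\tag{2}$$

For $a>1/2$, the RMSD and the largest position error have the same exponent. No estimator has an RMSD exponent above one (Theorem 4.5).

(ii) We find all infinitesimal motions in $\mathcal C$ that preserve the range $R$ throughout $Q$. They are parametrized by complex polynomials of degree at most four, and only three of the ten dimensions are rigid motions (Lemma 3.1).

(iii) Modulo these motions, we show that the one-sided constraints near the threshold control the whole network. Only $n^\epsilon$ of them per sensor are needed (Proposition 3.4).

### C. Organization of the Paper

Section II gives the basic estimates, and Section III proves the rigidity inequality. Section IV derives the upper and lower bounds. Section V concludes.

We write $|\cdot|$ for the norm on $\mathbb R^2$ or $\mathbb R^3$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm. For an array $u=(u_i)_{i\le n}$, put $\|u\|_n=\|u\|/\sqrt n$ and $\|u\|_\infty=\max|u_i|$. Pairs are ordered. Throughout, $\rho=n^a$ with $a>0$ fixed.

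"Whp" means with probability tending to one. Once an event is shown to hold whp, we work on it and take $n$ large. Constants $c,C>0$ depend only on $R$, the noise law, $a$, and a small parameter $\epsilon$. All $o(\cdot)$ terms are uniform in the indices and in the solution.

## II. The Penalized Problem and Its Basic Estimates

### A. Fixed Points

Define the Moreau envelopes

$$\psi_{ij}(x)=\min_{d\in I_{ij}}\Big\{1_{\mathcal N}(i,j)(\sqrt d-\delta_{ij})^2+\frac\rho2(d-x)^2\Big\},\qquad\Psi(M)=\sum_{i,j}\psi_{ij}(M_{ij}).$$

Each $\psi_{ij}$ is convex and has a $\rho$-Lipschitz derivative. One step of the method in [1] projects $D$ to a nearest $M\in\mathcal C$ and then replaces each $D_{ij}$ by the minimizer in $\psi_{ij}(M_{ij})$.

*Definition 2.1:* A fixed point $\widehat D$ of this step, together with its projection $M$, is *admissible* if it is a global minimizer of (1), or if $\mathrm{err}\le\rho^{-1/2}/\log n$.

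The value of (1) is $\min_{\mathcal C}\Psi$. Hence every global minimizer is a fixed point and satisfies $\Psi(M)\le\Psi(D^*)$. From now on $\widehat D$ is admissible.

The elements of $\mathcal C$ are the matrices with entries $|x_i-x_j|^2+\hat y_i+\hat y_j$, where $x_i\in\mathbb R^2$ and $\hat y_i\in\mathbb R$. This is the extended Euclidean model of [10], with offsets of either sign. For the projection $M$, the $x_i$ are the classical scaling positions [1, Eq. (16)]. Put

$$h_i=x_i-z_i,\quad y_i=\hat y_i+|h_i|^2,\quad u_i=(h_i,y_i),\quad p_{ij}=(2(z_i-z_j),1).$$

Regarding $X=(x_i)$ and $h$ as $n\times2$ matrices, we have

$$H:=M-D^*=A(u)-2hh^T,\qquad A(u)_{ij}:=\langle p_{ij},u_i\rangle+\langle p_{ji},u_j\rangle.\tag{3}$$

Let $G=\nabla\Psi(D^*)$, $\Omega=\nabla\Psi(M)=\rho(M-\widehat D)$ and $\Gamma=\Omega-G$. Then

$$\widehat D=D^*+H-(G+\Gamma)/\rho.\tag{4}$$

The first-order conditions of the projection are $\Omega\mathbf 1=0$ and $\Omega X=0$. Consequently, for every array $w=(h^w,y^w)$ and every $i$,

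$$\langle\Omega,A(w)\rangle=4\langle\Omega h,h^w\rangle,\qquad\sum_j\Omega_{ij}p_{ij}=\Big(2\sum_j\Omega_{ij}h_j,\ 0\Big).\tag{5}$$

We shall estimate

$$t=\|H\|/n,\qquad v=\|\Gamma\|/(\rho n)$$

in terms of

$$\beta=(\rho^{-1}+n^{-1})\log n,\qquad\nu=n^{-1/2}+\beta.$$

Since $D^*\in\mathcal C$, we have $t\le2\,\mathrm{err}$.

### B. The Random Network

Put $s_{ij}=1$ on edges and $s_{ij}=-1$ on non-edges. The *shell* of width $\tau$ is $\mathcal E_\tau=\{(i,j):|D^*_{ij}-R^2|\le\tau\}$. Also put

$$\mathrm{gap}_{ij}=\min\{D^*_{ij},|D^*_{ij}-R^2|\},\qquad k_{ij}=(\mathrm{gap}_{ij}+1/\rho)^{-1}.$$

*Lemma 2.2:* Whp the following hold for all $i$.

(i) For every $\tau>0$, at most $C(n\tau+\log n)$ indices $j$ have $\mathrm{gap}_{ij}\le\tau$. Moreover, $\sum_jk_{ij}\le C(n+\rho)\log n=Cn\rho\beta$.

(ii) Let $n^{-1}\log^2n\le\tau\le1/\log n$. At least $cn\tau$ indices $j$ have $D^*_{ij}\le\tau$. For every $w\in\mathbb R^3$, at least $cn\tau$ indices $j$ satisfy $(i,j)\in\mathcal E_\tau$ and $s_{ij}\langle p_{ij},w\rangle\ge c|w|$.

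*Proof:* Condition on $z_i$ and apply Chernoff's bound to discs, annuli and annular sectors, at dyadic values of $\tau$. The bound on $\sum_jk_{ij}$ follows by dyadic summation.

For the last claim, a quarter of the annulus about $z_i$ lies in $Q$. Fix three short disjoint arcs of directions in it. The vectors $p$ corresponding to their midpoints form a basis of $\mathbb R^3$. So on one of the three sectors, $\langle p_{ij},w\rangle$ has constant sign and modulus at least $c|w|$. Take the inner or outer half of that sector according to the sign. ■

Let $\overline{\mathcal N}$ be $\mathcal N$ together with the diagonal.

*Lemma 2.3:* Whp, every $M\in\mathcal C$ satisfies $n\|u\|_n+\|H\|\le Ce$, where $e^2=\sum_{\overline{\mathcal N}}H_{ij}^2$.

*Proof:* We use [11, Lemma 6]. It states that if $V$ is optimally aligned with $V_*$ by an orthogonal matrix, and $E=VV^T-V_*V_*^T$, then

$$\|(V-V_*)(V-V_*)^T\|^2\le2\|E\|^2,\qquad\sigma_{\min}^2(V_*)\|V-V_*\|^2\le\frac{\|E\|^2}{2(\sqrt2-1)}.$$

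Divide $Q$ into a fixed grid of squares of side at most $R/3$. Whp the centered scatter matrix of the points in each square is at least $cnI$. Call a union of two adjacent squares a patch. All pairs in a patch $S$ lie in $\overline{\mathcal N}$. Double centering the corresponding block of $H$ therefore gives a rigid motion $\phi_S$ with

$$\sum_{z_i\in S}|x_i-\phi_S(z_i)|^2\le Ce_0,\qquad e_0:=\min\{e^2/n,e\}.$$

If two patches share a square, then $n\sup_Q|\phi_S-\phi_{S'}|^2\le Ce_0$. Chaining the finitely many patches gives $\|h\|^2\le Ce_0$.

On a patch, $\sum(y_i+y_j)^2\ge cn\sum y_i^2$. So (3) gives $\sqrt n\|y\|\le C(e+\sqrt n\|h\|+\|h\|^2)\le Ce$. A second use of (3) bounds $\|H\|$. ■

### C. The Forces

Put $G^0_{ij}=(1-\xi_{ij})1_{\mathcal N}(i,j)$. Define the signed violation of the threshold by $b_{ii}=0$ and

$$b_{ij}=s_{ij}\big(s_{ij}(D^*_{ij}+H_{ij}-R^2)\big)_+\quad(i\ne j).$$

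It lies between $0$ and $H_{ij}$, and it vanishes unless $|D^*_{ij}-R^2|\le|H_{ij}|$.

Call an edge *collapsed* if $H_{ij}<-D^*_{ij}/2$. Put $b^0_{ij}=-\Gamma_{ij}/\rho\in[0,|H_{ij}|]$ on collapsed edges and $b^0_{ij}=0$ elsewhere.

*Lemma 2.4:* For any real value of $H_{ij}$, with $\Gamma_{ij}=\psi'_{ij}(D^*_{ij}+H_{ij})-\psi'_{ij}(D^*_{ij})$, the following hold.

(i) $\Gamma_{ij}H_{ij}\ge cH_{ij}^2$ on $\overline{\mathcal N}$.

(ii) $|G_{ij}-G^0_{ij}|\le Ck_{ij}/\rho$. In particular, $|G_{ij}|\le C$.

(iii) If $|H_{ij}|\le1$, then $|\Gamma_{ij}-\rho b_{ij}+\rho b^0_{ij}|\le Ck_{ij}|H_{ij}|$.

*Proof:* The claims are immediate on the diagonal and on non-edges. Consider an edge and drop the indices. Let $f(d)=(\sqrt d-\delta)^2$, and let $\pi(x)>0$ minimize $f(d)+\frac\rho2(d-x)^2$ over $d\ge0$. It lies between $x$ and $\delta^2$ and is 1-Lipschitz in $x$. The minimizer over $[0,R^2]$ is $\min\{R^2,\pi(x)\}$ [1, Props. 3.3 and 3.5].

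(i) Let $d$ and $d_0$ be the constrained minimizers at $D^*+H$ and $D^*$. Then $H=d-d_0+\Gamma/\rho$, and $\delta/\sqrt{d_0}\ge c$. Monotonicity of the normal cone gives

$$\Gamma(d-d_0)\ge(f'(d)-f'(d_0))(d-d_0)\ge\frac{\delta}{2R^2\sqrt{d_0}}(d-d_0)^2.$$

Thus $|H|\le C|\Gamma|$. Since $\Gamma H\ge0$, (i) follows.

(ii), (iii) Part (iii) is trivial on collapsed edges, so consider $x\ge D^*/2$. Put $\chi(x)=\rho(x-\pi(x))=f'(\pi(x))$. Here $\pi(x)\ge cD^*$, and $f''\le C/D^*$ on $[cD^*,\infty)$. Hence $|\chi|\le C_0$, and $\chi$ has Lipschitz constant $\min\{\rho,C/D^*\}\le Ck$. Since $|\pi(D^*)-D^*|\le C_0/\rho$ and $f'(D^*)=G^0$, we also get $|\chi(D^*)-G^0|\le Ck/\rho$.

Now write

$$\psi'(x)=\max\{\chi(x),\rho(x-R^2)\}=\chi(x)+\rho(x-R^2)_++r(x).$$

The remainder $r$ is bounded by $C_0$, is $3\rho$-Lipschitz, and vanishes for $x\le R^2-C_0/\rho$. If $R^2-D^*\le2C_0/\rho$, then $k\ge c\rho$ and both claims follow. Otherwise $r(D^*)=0$, and $r(D^*+H)\ne0$ implies $kH\ge c$. Both claims follow again. ■

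Given the positions, $G^0$ has independent, bounded, centered entries above the diagonal. Whp, therefore, $\|G^0\|_{op}\le C\sqrt n$ [12, Sect. 4.4]. Hoeffding's inequality and Lemmas 2.2 and 2.4 then give, whp,

$$\Big|\sum_jG^0_{ij}p_{ij}\Big|\le C\sqrt{n\log n},\qquad\sum_j|G_{ij}-G^0_{ij}|\le Cn\beta,\qquad\|G\|_{op}\le Cn\nu.\tag{6}$$

*Proposition 2.5:* Whp,

$$t^2+\rho v^2\le Cn^{-2}|\langle G,H\rangle|.\tag{7}$$

Moreover, $\|u\|_n\le Ct\le C\nu$ and $\mathrm{err}\le t+v+C/\rho\le C\nu$.

*Proof:* The remainder $\psi_{ij}(M_{ij})-\psi_{ij}(D^*_{ij})-G_{ij}H_{ij}$ is at least $\Gamma_{ij}^2/(2\rho)$, because $\psi_{ij}'$ is increasing and $\rho$-Lipschitz. On $\overline{\mathcal N}$ it is also at least $cH_{ij}^2$, by integrating Lemma 2.4(i). Convexity and Lemma 2.3 give

$$\langle\Gamma,H\rangle\ge\Psi(M)-\Psi(D^*)-\langle G,H\rangle\ge cn^2(t^2+\rho v^2).$$

This proves (7) for global minimizers.

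For the other admissible points, $\sqrt\rho\,t=o(1)$. By (3) and (5), $\langle\Gamma,H\rangle=-\langle G,H\rangle+2\langle\Omega h,h\rangle$. The last term is at most $Cn^2(\nu+\rho v)t^2=o(n^2)(t^2+\rho v^2)$, so (7) holds again.

Since $H$ has rank at most eight, $|\langle G,H\rangle|\le Cn^2\nu t$. The remaining claims follow from (7), Lemma 2.3 and (4). ■

## III. Rigidity at the Edge of Radio Range

To improve on Proposition 2.5 we must use the box. We first find the motions that the shell cannot detect. We then show that it controls all the others.

### A. The Ten Flexes

Identify $\mathbb R^2$ with $\mathbb C$, and write $\omega=\exp(\mathrm i\vartheta)$ and $p(\omega)=(-2R\omega,1)$. For $u=(h,y)\in L^2(Q;\mathbb R^3)$ define

$$\mathcal Q(u)=\frac12\iint_{z,\,z+R\omega\in Q}\big(\langle p(\omega),u(z)\rangle+\langle p(-\omega),u(z+R\omega)\rangle\big)^2\,d\vartheta\,dz.$$

For a complex polynomial $P$, put

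$$u_P=\Big(P+\frac{R^2}{12}\overline{P''},\ -R^2\operatorname{Re}P'\Big),\qquad\lambda_P(z,z')=-2\operatorname{Re}\frac{P(z)-P(z')}{z-z'}.$$

*Lemma 3.1:* The null space of $\mathcal Q$ is $\mathcal F=\{u_P:\deg P\le4\}$. For $(h,y)=u_P\in\mathcal F$,

$$2\langle z-z',h(z)-h(z')\rangle+y(z)+y(z')=(R^2-|z-z'|^2)\,\lambda_P(z,z').\tag{8}$$

*Proof:* The corrected trapezoidal rule is exact for the cubic $P'$:

$$\frac{P(z)-P(z')}{z-z'}=\frac{P'(z)+P'(z')}2-\frac{(z-z')(P''(z)-P''(z'))}{12}.$$

Substitution gives (8), so $\mathcal Q$ vanishes on $\mathcal F$. For the converse, rescale so that $R=1$. The closed disc of radius two then lies in the interior of $Q$. A null field satisfies

$$2\langle\omega,h(z+\omega)\rangle+y(z+\omega)=2\langle\omega,h(z)\rangle-y(z).\tag{9}$$

*Smooth solutions are polynomials.* Suppose $u$ is smooth on $|z|<2$ and (9) holds for $|z|<1$. The operator $L=\partial_\vartheta-\langle\mathrm i\omega,\nabla_z\rangle$ annihilates functions of $z+\omega$. It raises the degree of a trigonometric polynomial in $\vartheta$ by at most one.

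Applying $L$ and $L^2$ to (9) shows that $\langle\mathrm i\omega,h(z+\omega)\rangle$ and $\langle\omega,h(z+\omega)\rangle$ are trigonometric polynomials of degree at most three. So every component $\varphi$ of $u$ satisfies $\varphi(z+\omega)=\sum_{|l|\le4}\varphi_l(z)\omega^l$. Applying $L$ once more gives, in Wirtinger derivatives,

$$l\varphi_l=\partial\varphi_{l-1}-\bar\partial\varphi_{l+1}\qquad(l\in\mathbb Z).$$

Induction from the two ends yields $\partial^{5-l}\varphi_l=\bar\partial^{5+l}\varphi_l=0$. Thus $\partial^9\varphi=\bar\partial^9\varphi=0$ on $|z|<2$, and $\varphi$ is a polynomial there. The resulting polynomial field satisfies (9) on the whole plane.

*Polynomial solutions lie in $\mathcal F$.* Otherwise take a counterexample $u$ of least degree. Its partial derivatives also solve (9), so they equal $u_{P_1}$ and $u_{P_2}$ in $\mathcal F$. The map $P\mapsto u_P$ is injective, and the partial derivatives of $u_P$ are $u_{P'}$ and $u_{\mathrm iP'}$. Equality of mixed derivatives gives $P_2'=\mathrm iP_1'$.

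Choose $P$ with $P'=P_1$. Then $u-u_P$ has a real-affine first component and a constant second component. Modulo $\mathcal F$, therefore, $u=u_{c_5z^5}+(c_1\bar z,c_0)$. At the pair $\pm\omega/2$, the left side of (8) equals

$$\tfrac13\operatorname{Re}(c_5\omega^4)+2\operatorname{Re}(c_1\bar\omega^2)+2c_0.$$

This vanishes for all $\omega$, so $c_5=c_1=c_0=0$, a contradiction.

*General solutions.* Mollification preserves (9) away from the boundary, and $\mathcal F$ is finite-dimensional. So a null field agrees on $|z|<2$ with an element of $\mathcal F$, which we subtract.

Suppose $u=0$ a.e. on $Q\cap\{|z|<r\}$ for some $r\ge2$. For almost every $z\in Q$ with $|z|<r+1$, we then have $\langle p(\omega),u(z)\rangle=0$ for almost all $\omega$ in an arc. Hence $u(z)=0$. Induction on $r$ finishes the proof. ■

Polynomials of degree at most two give the infinitesimal Möbius maps. Degrees three and four give four further flexes.

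Let $\mathcal L=\{\lambda_P:\deg P\le4\}$, with the supremum norm on $Q^2$, and put

$$T(\lambda)_{ij}=(R^2-D^*_{ij})\lambda(z_i,z_j).$$

The space $\mathcal L$ contains the constants. If $\lambda_P(z,z)\equiv0$, then $P'$ is an imaginary constant and $\lambda_P=0$. Since $\mathcal L$ has finite dimension, whp all $\lambda\in\mathcal L$ satisfy

$$\sum_{\mathcal N}T(\lambda)_{ij}^2\ge cn^2\|\lambda\|^2,\qquad\sum_iT(\lambda)_{ii}^2\ge cn\|\lambda\|^2,\qquad|\langle G,T(\lambda)\rangle|\le Cn^2\beta\|\lambda\|.\tag{10}$$

The first two bounds follow from the law of large numbers. The third follows from (6) and Chebyshev's inequality for $\langle G^0,T(\lambda)\rangle$, applied to a basis of $\mathcal L$.

We identify fields in $\mathcal F$ with their values at the $z_i$. Whp, $\|\cdot\|_n$ is uniformly equivalent to a fixed norm on $\mathcal F$.

### B. Mixing on the Shell

The next lemma follows the decoupling approach of [13], [14].

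*Lemma 3.2:* Let $\kappa$ be a kernel on $Q^2$. Suppose $|\kappa|$, $\int\kappa(z,\cdot)^2$ and $\int\kappa(\cdot,z)^2$ are everywhere at most $B$, where $1\le B\le n/\log n$. Then

$$\mathbb E\big\|(\kappa(z_i,z_j)1_{i\ne j})\big\|_{op}\le C\big(n\|\kappa\|_{op}+\sqrt{nB\log n}\big).$$

*Proof:* Rudelson's inequality [15], with symmetrization, states that at most $n$ independent bounded random vectors $V_i$ in a Hilbert space satisfy

$$\mathbb E\Big\|\sum V_i\otimes V_i\Big\|_{op}\le2\Big\|\sum\mathbb EV_i\otimes V_i\Big\|_{op}+C\log n\ \mathbb E\max\|V_i\|^2.$$

Our matrix is four times the average of its restrictions to $S\times S^c$, over all index sets $S$. Fix $S$, condition on the points in $S^c$, and apply the inequality to the rows. By Bernstein's inequality, the largest squared row norm has expectation at most $CnB$.

The conditional second moment of a row is the Gram matrix of the functions $\kappa(\cdot,z_j)$, $j\in S^c$. A second application of the inequality bounds its expected norm by $2n\|\kappa\|_{op}^2+CB\log n$. ■

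Fix a small $\epsilon>0$ and divide $Q$ into cells of side $\ell=1/\lceil n^{\epsilon/4}\rceil$. Whp every cell contains $(1+o(1))n\ell^2$ points. For an array $w$, let $\bar w\in L^2(Q)$ be its cellwise mean. Let $\omega_{ij}$ be the direction from $z_i$ to $z_j$, and let $\mathcal E_\tau^\pm$ be the parts of $\mathcal E_\tau$ with $s_{ij}=\pm1$. For a trigonometric polynomial $q$, put

$$K_q\varphi(z)=\frac12\int_{z+R\omega\in Q}q(\omega)\varphi(z+R\omega)\,d\vartheta.$$

*Lemma 3.3:* The operator $K_q$ is compact on $L^2(Q)$. Let $\mathcal T=[n^{-1+\epsilon},n^{-\epsilon}]$.

(i) For fixed $q$, deterministic $\tau\in\mathcal T$ and either sign, whp and uniformly in $i$ and $w,w'\in\mathbb R^n$,

$$\frac1{n\tau}\sum_{j:(i,j)\in\mathcal E^\pm_\tau}q(\omega_{ij})=K_q1(z_i)+o(1),$$

$$\frac1{n^2\tau}\sum_{\mathcal E_\tau^\pm}q(\omega_{ij})w_iw'_j=\langle\bar w,K_q\bar w'\rangle+o(1)\|w\|_n\|w'\|_n.$$

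(ii) Whp, for all $\tau\in\mathcal T$, every index set $S$ with $|S|\le n^{1-\epsilon}$ spans at most $n^{1-\epsilon/10}\tau|S|$ pairs of $\mathcal E_\tau$.

*Proof:* Let $\kappa_\tau(z,z')$ equal $q(\omega)/\tau$ on the chosen half of the shell, with $\omega$ the direction of $z'-z$, and zero elsewhere. On the plane this is a convolution kernel. Its Fourier multiplier is an average of finite combinations of Bessel functions, so it is $O((1+|\zeta|)^{-1/2})$ at frequency $\zeta$, uniformly in $\tau$. The multipliers converge locally uniformly as $\tau\to0$, so $\kappa_\tau\to K_q$ in operator norm.

The same decay shows that translation by $O(\ell)$ changes $\kappa_\tau\varphi$ by at most $C\ell^{1/2}\|\varphi\|_{L^2}$, and likewise for the adjoint. Let $\bar\kappa_\tau$ be the average of $\kappa_\tau$ over pairs of cells. It follows that $\|\kappa_\tau-\bar\kappa_\tau\|_{op}\le C\ell^{1/2}$. In particular, $K_q$ is compact.

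Apply Lemma 3.2 to $\kappa_\tau-\bar\kappa_\tau$ with $B=C/\tau$. Both kernels vanish on the diagonal. The resulting matrix has expected norm at most $Cn^{1-\epsilon/8}$. By Markov's inequality its norm is whp at most $n^{1-\epsilon/9}$, simultaneously for any $O(\log n)$ given values of $\tau$. Together with the cell counts, this gives the second formula in (i).

The first formula follows from Bernstein's inequality. Indeed, the integral defining $K_q1$ is jointly continuous in the center and the radius.

For (ii), take $q=1$ and dyadic $\tau$, and use $\bar\kappa_\tau\le C\ell^{-2}$. The number of pairs is at most $C\tau(\ell^{-2}|S|^2+n^{1-\epsilon/9}|S|)$. ■

### C. A One-Sided Rigidity Inequality

The first step below is a compactness argument familiar from nonlocal Korn inequalities [16].

*Proposition 3.4:* For deterministic $\tau\in\mathcal T$, whp every array $u\in(\mathbb R^3)^n$ orthogonal to $\mathcal F$ satisfies

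$$\|u\|_n^2\le\frac C{n^2\tau}\sum_{\mathcal E_\tau}\big(s_{ij}A(u)_{ij}\big)_+^2.$$

*Proof:* Expanding the square gives $\mathcal Q(u)=\int u^TBu+\langle u,Ku\rangle$. Here $K$ is compact, and

$$B(z)=\int_{z+R\omega\in Q}p(\omega)p(\omega)^Td\vartheta\succeq cI$$

is continuous. By the Fredholm alternative and Lemma 3.1, $\mathcal Q(u)\ge c\,\mathrm{dist}^2_{L^2}(u,\mathcal F)$.

Now let $u$ be an array orthogonal to $\mathcal F$ with $\|u\|_n=1$. Put $r_i=u_i-\bar u(z_i)$. Then $\|\bar u\|_{L^2}^2+\|r\|_n^2=1+o(1)$, and the projection of $\bar u$ on $\mathcal F$ is $o(1)$. On the shell, $p_{ij}=p(\omega_{ij})+O(\tau)$. Since $B$ is nearly constant on cells, Lemma 3.3(i) gives

$$\frac1{n^2\tau}\sum_{\mathcal E_\tau^\pm}A(u)_{ij}^2=\mathcal Q(\bar u)+\frac1n\sum_ir_i^TB(z_i)r_i+o(1)\ge c.$$

To pass to positive parts, put $w_{ij}=|u_i|+|u_j|$. The approximations in Lemma 3.3(i) do not depend on the sign, so

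$$\sum_{\mathcal E_\tau}s_{ij}w_{ij}A(u)_{ij}=o(n^2\tau).$$

On the shell $|A(u)_{ij}|\le2w_{ij}$. Using $|x|=2(sx)_+-sx$ for $s=\pm1$, we obtain

$$cn^2\tau\le4\sum_{\mathcal E_\tau}w_{ij}\big(s_{ij}A(u)_{ij}\big)_++o(n^2\tau).$$

Since $\sum_{\mathcal E_\tau}w_{ij}^2\le Cn^2\tau$, the Cauchy–Schwarz inequality completes the proof. ■

## IV. The Error Exponent

In Parts A–C we assume $a>1/2$. Fix $\epsilon$ with $0<3\epsilon<\gamma-1/2$, and put $\tau=n^{-\gamma+\epsilon}$ and $\Lambda=1+\rho/n$. By (2),

$$\nu\le2n^{-1/2},\qquad\beta+\nu^2\le n^{-\epsilon/2}\tau,\qquad\nu\le n^{-\epsilon}\rho\tau^2.\tag{11}$$

Decompose $u=u^0+u'$, where $u^0\in\mathcal F$ and $u'=(h',y')$ is orthogonal to $\mathcal F$. By (8), $A(u^0)=T(\lambda)$ for some $\lambda\in\mathcal L$. By Proposition 2.5,

$$\|u^0\|_\infty+\|\lambda\|+\|u'\|_n\le Ct\le C\nu.$$

We bound $u'$ on average, then $\lambda$ in terms of the largest entry of $u'$, and finally that entry.

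### A. The Error Modulo Flexes

*Proposition 4.1:* Whp, $\|u'\|_n\le C\tau$, $v^2\le C\tau^3$ and $\rho v=o(\Lambda)$.

*Proof:* The box requires $s_{ij}(\widehat D_{ij}-R^2)\le0$. On $\mathcal E_\tau$ we have $|T(\lambda)_{ij}|\le\tau$, so (3) and (4) give

$$s_{ij}A(u')_{ij}\le C\tau+|\Gamma_{ij}|/\rho+2(|u'_i|+Ct)(|u'_j|+Ct).$$

Proposition 3.4 yields

$$\|u'\|_n^2\le C\big(\tau^2+v^2/\tau+\|u'\|_n^4/\tau+t^4\big).$$

Since $\|u'\|_n^2\le Ct^2=o(\tau)$, we get $\|u'\|_n\le C(\tau+v/\sqrt\tau)$.

The matrix $A(u')$ has rank at most six. By (6), (7) and (10),

$$\rho v^2\le C(\beta t+\nu\|u'\|_n+\nu t^2)\le C\nu(\tau+v/\sqrt\tau).$$

Hence $\rho v^2\le C\nu\tau+C\nu^2/(\rho\tau)\le C\nu\tau$, and the first two claims follow from (11). Finally, $\nu\tau=o(1/n)$, so $(\rho v)^2=o(\rho/n)$. ■

Put $m=\max\{\tau,\|u'\|_\infty\}$. Then $m\le C\sqrt n\,\tau\le Cn^{-2\epsilon}$. Since $\|h\|_\infty^2\le C(m+t)^2=o(m)$,

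$$H_{ij}=T(\lambda)_{ij}+A(u')_{ij}+o(m),\qquad|H_{ij}-T(\lambda)_{ij}|\le C_1m.\tag{12}$$

In particular, $\max|H_{ij}|=o(1)$.

### B. The Error Along the Flexes

*Proposition 4.2:* Put $\bar m=m\sqrt{\log n}$. Whp, $\|\lambda\|+\max|H_{ij}|+\|u\|_\infty\le C\bar m$.

*Proof:* We test stationarity against a flex, shifted so that collapsed edges have a favorable sign. Let

$$\mu=\lambda-2C_1m/R^2,\qquad Y=T(\mu),\qquad\theta=\|\mu\|.$$

Then $|H_{ij}-Y_{ij}|\le C_2m$, and so $t\le C(\theta+m)$. We bound $\Gamma_{ij}Y_{ij}$ from below.

If $|Y_{ij}|\ge2C_2m$, then $H_{ij}/Y_{ij}\ge1/2$. So $\Gamma_{ij}Y_{ij}$ is at least $cY_{ij}^2$ on edges, at least $\rho Y_{ii}^2/2$ on the diagonal, and nonnegative elsewhere.

If $|Y_{ij}|<2C_2m$, then $|H_{ij}|\le Cm$, and there are three cases.

- On a collapsed edge, $H_{ij}<0$ and $D^*_{ij}=o(1)$. By (12) and the shift, $Y_{ij}\le0$. Thus $\Gamma_{ij}Y_{ij}\ge0$.
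- If $b_{ij}\ne0$, then $|D^*_{ij}-R^2|\le Cm$. Thus $|\Gamma_{ij}Y_{ij}|\le Cm\theta|\Gamma_{ij}|$.
- Otherwise, Lemma 2.4(iii) gives $|\Gamma_{ij}Y_{ij}|\le Ck_{ij}m^2$.

In these three cases $Y_{ij}^2$, and $\rho Y_{ii}^2$ on the diagonal, are themselves at most $Ck_{ij}m^2$. Now sum over all pairs, using (10), $\sum k_{ij}\le Cn^2\Lambda\log n$ and $\sum|\Gamma_{ij}|\le n^2\rho v$. This gives

$$\langle\Gamma,Y\rangle\ge n^2\Lambda\,(c\theta^2-Cm^2\log n-Cm\theta).$$

On the other hand, $Y=A(w)$ for some $w\in\mathcal F$ with $\|w\|_n\le C\theta$. By (5), (10) and Proposition 4.1,

$$\langle\Gamma,Y\rangle=\langle\Omega-G,Y\rangle\le Cn^2\theta\big((\nu+\rho v)t+\beta\big)\le n^2\Lambda\big(o(1)\theta^2+Cm\theta\big).$$

Therefore $\theta\le C\bar m$. The claims follow from (12) and $\|u\|_\infty\le m+Ct$. ■

Lemmas 2.2 and 2.4 now give $\sum_j|\Gamma_{ij}|\le C\rho n\bar m^2$. Hence $|\sum_j\Omega_{ij}h_j|\le Cn(t+\rho\bar m^3)$. Substituting (6) and Lemma 2.4(iii) into (5) gives the balance of forces at each sensor:

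$$\Big|\sum_j\big(G^0_{ij}+\rho b_{ij}-\rho b^0_{ij}\big)p_{ij}\Big|\le Cn\big(t+\rho\beta\bar m+\rho\bar m^3\big).\tag{13}$$

### C. The Largest Error

*Proposition 4.3:* Whp, $m\le n^\epsilon\tau$.

*Proof:* Suppose $m>n^\epsilon\tau$, so that $m=\|u'\|_\infty$. Put $\alpha_{ij}=\langle p_{ij},u'_i\rangle$. Taking the inner product of (13) with $u'_i$, and using (6) and (11), gives

$$\sum_j(b_{ij}-b^0_{ij})\alpha_{ij}=o(nm^3).\tag{14}$$

*Step 1: the terms in (14).* If $b_{ij}\ne0$, then

$$|D^*_{ij}-R^2|\le|H_{ij}|\le C_1m+o(1)|D^*_{ij}-R^2|.$$

So $(i,j)\in\mathcal E:=\mathcal E_{C_3m}$ for a constant $C_3\ge1$. On $\mathcal E$ we have $H_{ij}=\alpha_{ij}+\alpha_{ji}+o(m)$.

To treat collapsed edges, first consider pairs with $D^*_{ij}\le\tau$. For them, $T(\lambda)_{ij}=R^2\lambda(z_i,z_i)+O(t\sqrt\tau)$. The constraint $\widehat D_{ij}\ge0$ therefore gives

$$-R^2\lambda(z_i,z_i)\le C(\tau+|u'_i|+|u'_j|)+|\Gamma_{ij}|/\rho+|h_i|^2+|h_j|^2.$$

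Each $i$ belongs to between $cn\tau$ and $Cn\tau$ such pairs. Summing and using Proposition 4.1 shows that the negative part of $\lambda(z_i,z_i)$ has mean at most $C\tau$.

The function $\lambda$ is $C\bar m$-Lipschitz. If $\lambda(z,z)<-m/\log n$ anywhere, then $\lambda(z_i,z_i)<-m/(2\log n)$ for a fraction $c/\log^3n$ of the sensors. This would give $m\le C\tau\log^4n$, which is false.

The ends of a collapsed edge are within distance $C\sqrt{\bar m}$ of each other. Hence $T(\lambda)_{ij}\ge-o(m)$ on such an edge, and (12) gives

$$\alpha_{ij}=y'_i+o(m),\qquad y'_i+y'_j\le o(m),\qquad D^*_{ij}+b^0_{ij}\le Cm.\tag{15}$$

In particular, each sensor has at most $Cnm$ collapsed edges.

*Step 2: large errors need support.* Let $S(\eta)=\{i:|u'_i|\ge\eta m\}$. We claim that for each fixed $\eta\in(0,1]$ there is a fixed $\eta'\in(0,\eta)$ such that every $i\in S(\eta)$ satisfies one of the following.

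(a) It has at least $\eta'nm$ neighbors in $\mathcal E$ that belong to $S(\eta')$.

(b) It has $y'_i>0$, and at least $\eta'nm$ collapsed edges lead from it to sensors with $y'_j\le-\eta'm$.

Suppose (a) fails. Apply Lemma 2.2(ii), with its constant $c$, at width $c\eta m/4$. It gives $c^2\eta nm/4$ indices $j$ with $s_{ij}\alpha_{ij}\ge c\eta m$. For small $\eta'$, most of them lie outside $S(\eta')$, and those have $s_{ij}b_{ij}\ge c\eta m/2$. They contribute at least $c_\eta nm^3$ to $\sum_jb_{ij}\alpha_{ij}$, where $c_\eta>0$ does not depend on $\eta'$.

The neighbors in $S(\eta')$ contribute at least $-C\eta'nm^3$. For any other neighbor, $b_{ij}\alpha_{ij}<0$ forces $|\alpha_{ij}|\le|\alpha_{ji}|+o(m)\le C\eta'm$. These terms also total at least $-C\eta'nm^3$.

For small $\eta'$, (14) now gives $\sum_jb^0_{ij}\alpha_{ij}\ge c_\eta nm^3/2$. By (15), after decreasing $\eta'$ if necessary, this requires $y'_i\ge2\eta'm$ and at least $\eta'nm$ collapsed edges at $i$. Their other ends have $y'_j\le-\eta'm$. This proves the claim.

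*Step 3: expansion.* Apply the claim again at level $\eta'$, obtaining $\eta''$. The sensors $j$ in (b) lie in $S(\eta')$ and have $y'_j<0$, so they satisfy (a) at that level. Each of them is reached from at most $Cnm$ sensors $i$. It follows that $S(\eta'')$ spans at least $c'_\eta nm|S(\eta)|$ pairs of $\mathcal E$.

By Proposition 4.1, $|S(\eta'')|\le C_\eta n(\tau/m)^2\le n^{1-\epsilon}$. Lemma 3.3(ii) then gives

$$|S(\eta'')|\ge c''_\eta\,n^{\epsilon/10}|S(\eta)|.$$

Starting from $|S(1)|\ge1$, a bounded number of repetitions produces more than $n$ sensors, a contradiction. ■

### D. Lower Bounds and the Main Theorem

*Proposition 4.4:* The following hold.

(i) For every $a>0$, whp $\mathrm{err}\ge c/\rho$.

(ii) If $1/2<a<3/2$, then for every $\epsilon>0$, whp $\mathrm{RMSD}\ge n^{-\gamma-10\epsilon}$.

(iii) Any estimator of the positions satisfies $\mathbb P(\mathrm{RMSD}\le\eta/n)\le C\sqrt\eta$ for $0<\eta<1$.

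*Proof:* (i) Whp there are $cn^2$ edges with $R/2\le|z_i-z_j|\le3R/4$ and $|\xi_{ij}-1|\ge c$. On each of them, either $|\widehat D_{ij}-D^*_{ij}|\ge c'$, or $\widehat D_{ij}$ is interior to its interval and $|\Omega_{ij}|=|1-\delta_{ij}\widehat D_{ij}^{-1/2}|\ge c/2$. Thus $\|\widehat D-D^*\|+\|\Omega\|\ge c''n$. Since $M$ is nearest to $\widehat D$, we also have $\|\Omega\|\le\rho\|\widehat D-D^*\|$.

(ii) The idea is that the $n$ offsets $y_i$ cannot balance $2n$ noise components. We may take $\epsilon$ small. Put $\sigma=n^{-\gamma+\epsilon}$. Parts A–C, used with $\epsilon/4$, show that $\bar m$, $\|u\|_\infty$ and $\max|H_{ij}|$ are whp at most $\sigma$.

Let $N_i=\sum_jG^0_{ij}(z_i-z_j)$. The ends of a collapsed edge are within distance $\sqrt{2\sigma}$, so the first two coordinates of (13) give

$$\Big|N_i+\rho\sum_jb_{ij}(z_i-z_j)\Big|\le C\big((n+\rho)\sigma\log n+\rho n\sigma^{5/2}\big)\le n^{1/2-9\epsilon}.$$

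The last step uses $\gamma=(1+2a)/4$, which makes $1-\gamma$, $a-\gamma$ and $1+a-5\gamma/2$ all less than $1/2$.

Suppose $\|h\|_n\le n^{-\gamma-10\epsilon}$. Round $y$ toward zero on a grid of mesh $n^{-\gamma-10\epsilon}$. The result $\tilde y$ takes at most $(3n^{11\epsilon})^n$ values. Define $\tilde b$ as $b$ with $H_{ij}$ replaced by $\tilde y_i+\tilde y_j$. Both $b$ and $\tilde b$ are supported on $\mathcal E_{2\sigma}$, so (3) gives

$$\frac\rho n\sum_{i,j}|b_{ij}-\tilde b_{ij}|\le C\rho n\sigma\,n^{-\gamma-10\epsilon}=Cn^{1/2-9\epsilon}.$$

Thus for at least $0.9n$ sensors, $N_i$ lies in a disc of radius $Cn^{1/2-9\epsilon}$ whose center is determined by the true positions and $\tilde y$.

Reserve the last $\lfloor n/10\rfloor$ sensors. Condition on all positions and on the noise between unreserved sensors. The unreserved $N_i$ are then independent. Each is a constant plus a sum of bounded independent vectors, and whp all their covariances are at least $cnI$.

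For such sums, the multivariate Berry–Esseen theorem [17] gives a Gaussian approximation on convex sets with error $O(n^{-1/2})$. So each disc has probability at most $Cn^{-18\epsilon}$. A union bound over $\tilde y$ and the set of sensors gives

$$2^n(3n^{11\epsilon})^n(Cn^{-18\epsilon})^{0.8n}\to0.$$

(iii) If $\mathrm{RMSD}\le\eta/n$, then at least half of all distances are estimated to within $3\eta/n$. By Markov's inequality, it suffices to show that a given pair $(i,j)$ is estimated this well with probability at most $C\sqrt\eta$.

Move $z_i$, modulo $\mathbb Z^2$, by an independent uniform vector $\zeta$ in the disc of radius $\sqrt\eta/n$. The law of the network is unchanged. A wrap-around, or a change in the status of any given pair at $i$, has probability $O(\sqrt\eta/n)$.

By Assumption 2, the laws of $d\xi$ and $d'\xi$ are within $C|d-d'|/d$ in total variation. Also, $\mathbb E|z_1-z_2|^{-1}<\infty$. So the two data sets can be coupled to agree except with probability $C\sqrt\eta$.

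The original positions and data are independent of $\zeta$. Given them, the estimated distance is within $3\eta/n$ of $|z_i+\zeta-z_j|$ only if $\zeta$ lies in an annulus of width at most $6\eta/n$. This has probability at most $C\sqrt\eta$. ■

We can now state the main result.

*Theorem 4.5:* Suppose Assumptions 1 and 2 hold, $\rho=n^a$ with $a>0$, and $\gamma$ is given by (2). Let $\widehat D$ and its projection be chosen from the data so that they are admissible whp. For example, $\widehat D$ may be a global minimizer of (1). Then for every $\epsilon>0$ the following hold whp.

(i) $n^{-\gamma-\epsilon}\le\mathrm{err}\le n^{-\gamma+\epsilon}$ and $\mathrm{RMSD}\le n^{-\gamma+\epsilon}$.

(ii) If $a>1/2$, then

$$n^{-\gamma-\epsilon}\le\mathrm{RMSD}\le\max_i|x_i-z_i|\le n^{-\gamma+\epsilon}.$$

Moreover, every estimator has $\mathrm{RMSD}\ge n^{-1-\epsilon}$ whp.

*Proof:* By Lemma 2.3, $\mathrm{RMSD}\le Ct\le C\,\mathrm{err}$. For $a\le1/2$, use Propositions 2.5 and 4.4(i).

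For $a>1/2$, the upper bounds follow from Propositions 4.1–4.3 and $\mathrm{err}\le t+v+C/\rho$. The lower bounds follow from Proposition 4.4(ii) when $a<3/2$. When $a\ge3/2$ they follow from Proposition 4.4(iii), which also gives the last statement. In each case we apply the earlier results with a smaller $\epsilon$. ■

Remarks:

(R1) The choice $\rho=\sqrt n$ gives $\mathrm{err}=n^{-1/2+o(1)}$. Raising $\rho$ to $n$ gives $n^{-3/4+o(1)}$, and raising it to $n^{3/2}$ gives $n^{-1+o(1)}$. These are changes of polynomial order in $\rho$, so they are compatible with the insensitivity to constant factors reported in [1].

(R2) The theorem concerns admissible solutions. It does not say that the iteration reaches one, or how many steps it needs. For $a\le1/2$, the matching lower bound is proved for $\mathrm{err}$ only.

## V. Conclusion

In the dense planar model studied here, the penalty parameter determines the statistical rate of penalized stress minimization. The error falls polynomially below $n^{-1/2}$ once the exponent of $\rho$ exceeds $1/2$, and it reaches the optimal exponent at $\rho=n^{3/2}$. The mechanism is the rigidity of the pairs near the radio threshold, which leave only ten motions uncontrolled. Shrinking radio ranges, three-dimensional networks and the iteration cost of large penalties remain open.
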